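\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}[subsubsection]{Lemma}
\newtheorem{corollary}[subsubsection]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[subsubsection]{Example}
\newtheorem{remark}[subsubsection]{Remark}

\newcommand{\Exp}{\mathrm{Exp}_{\sigma}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\title[$\Lambda$-distributions via cycles]{$\Lambda$-distributions of generalized permutation groups via cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\sigma$-moment generating function of a finite matrix group records the average of every symmetric function of the eigenvalues. Bertucci et al.\ determined its low-degree terms for the groups $\mu_r^n\rtimes H$ with $H\leq\Sigma_n$ a $k$-transitive group, and for the Weyl groups of type $D_n$, by matching invariant vectors with vector partitions. We give a shorter proof, which uses no representation theory and enumerates no orbits: we factor a determinant over the cycles of a permutation and take its expected value. The formulas are obtained in degrees below $r(k+1)$ and below $n+2$, respectively, which includes the original ranges. The same calculation yields an exact formula for the reflection groups $G(r,q,n)$.
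\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $G\leq \GL_n(\C)$ be a finite group and choose $g\in G$ uniformly at random. Each symmetric function $f$ gives a random variable $f(g)$, the value of $f$ at the eigenvalues of $g$. Howe \cite{Howe} calls the functional $f\mapsto \E[f(g)]$ the \emph{$\Lambda$-distribution} of $G$, and packages it as the \emph{$\sigma$-moment generating function}
\begin{equation}\label{eq.def}
M_G:=\sum_\tau \E[h_\tau(g)]\,m_\tau .
\end{equation}
Here $\tau$ runs over partitions, and $h_\tau$ and $m_\tau$ denote complete and monomial symmetric functions. In \cite{Howe,Source} this series is written $\E[\Exp(X_Gh_1)]$, where $\Exp$ is the plethystic exponential (see \S\ref{ss.plethysm}).

\begin{example}\label{ex.symmetric}
For the group $\Sigma_n$ of permutation matrices, \cite[Theorem~A-(3)]{Howe} says that $M_{\Sigma_n}$ agrees with $\Exp(h_1+h_2+h_3+\ldots)$ in degrees at most $n$. This limit is the $\lambda$-ring counterpart of $e^{e^t-1}$, the moment generating function of a Poisson variable of mean $1$.
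\end{example}

Bertucci et al.\ \cite[Theorem~B]{Source} extended Example~\ref{ex.symmetric} to the generalized permutation groups $\mu_r^n\rtimes H$, for $H\leq \Sigma_n$ a $k$-transitive group, and to the Weyl groups $W(D_n)$. This settles the asymptotic $\Lambda$-distributions of all the classical Weyl groups, and it is the theorem that we reprove.

Their argument, modeled on \cite[Proposition~4.3.2]{Howe}, is a chain of translations. Character theory turns each coefficient of $M_H$ into the dimension of a space of invariants. That dimension becomes a number of orbits on tuples of multisets, and the orbits become vector partitions. These are counted by an Euler product for $\Exp$. The roots of unity and the type $D_n$ sign condition are then handled by deciding which orbits still contribute.

\subsection{Contributions}
We evaluate the expectation in \eqref{eq.def} directly, so that none of these translations is needed.
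\begin{enumerate}
\item Theorem~\ref{thm.main} contains both parts of \cite[Theorem~B]{Source}. The proof has two steps. Averaging over the roots of unity leaves a product with one factor $1+p_\ell\circ F$ for each cycle of length $\ell$, where $F=h_r+h_{2r}+\ldots$. Multiplying out gives a sum over invariant subsets, and for $s\leq k$ the subsets of size $s$ contribute exactly the term $h_s\circ F$ of $\Exp(F)$. Type $D_n$ follows by inserting a sign in the first step. The only input beyond linear algebra is the expansion of $h_s$ in power sums.
\item In Corollary~\ref{cor.exact}, the first step alone gives $M_G$ in all degrees for the reflection groups $G(r,q,n)$. The cyclic and dihedral formulas of \cite[Theorem~A]{Source} are special cases.
\end{enumerate}
We do not treat \cite[Theorem~C]{Source}, a separate formal criterion for independence that plays no part in these computations.

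The ingredients are classical, and we claim only their combination into a short proof. The closest earlier work, besides \cite{Howe,Source}, is the following. We prove everything that we use from it.
\begin{itemize}
\item The untwisted case of our first step is a many-variable, rank-one version of the cycle index formula for the Molien series of a wreath product. That formula is due to Solomon \cite{Solomon} and Dias and Stewart \cite{DiasStewart}; see Karn and Reiner \cite[Theorem~1.1 and \S4]{KarnReiner}. The many-variable series for $\Sigma_n$ appears in Bergeron \cite[(32)]{Bergeron}. Cycle-by-cycle averaging of characteristic polynomials is used by Dehaye and Zeindler \cite{DehayeZeindler}.
\item The expansion over invariant subsets is the idea behind Cameron's shift theorem for cycle indices \cite{Cameron}. It is also the usual way to find the factorial moments of cycle counts; see, e.g., \cite{Ford}. In \cite[Example~4.3.2]{Source}, the Poisson limit law for cycle counts is deduced from Theorem~B. We go in the opposite direction, starting from the elementary count that underlies that law.
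\end{itemize}

\subsection{Organization}
Notation is fixed in \S\ref{s.prelim}. The theorem is stated in \S\ref{ss.main} and proved in \S\ref{ss.tools} and \S\ref{ss.proof}. The exact formulas are in \S\ref{s.exact}, which is not needed for the theorem.

\section{Preliminaries}\label{s.prelim}

\subsection{Permutations}
Let $\Sigma_S$ be the group of permutations of a finite set $S$, and let $\Sigma_n=\Sigma_{\{1,\ldots,n\}}$. We count fixed points as cycles and write $|c|$ for the length of a cycle $c$.

For $0\leq k\leq n$, a subgroup $H\leq\Sigma_n$ is \emph{$k$-transitive} if it is transitive on ordered $k$-tuples of distinct points. A uniform element $\pi\in H$ then sends any given $s$-tuple of distinct points, $s\leq k$, to a uniformly distributed such tuple. In particular,
\begin{equation}\label{eq.prob}
\mathbb{P}(\pi|_S=\rho)=\frac{(n-s)!}{n!}
\qquad\text{whenever } \#S=s\leq k \text{ and } \rho\in\Sigma_S .
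\end{equation}

\subsection{Symmetric functions}
Let $\Lambda$ be the ring of symmetric functions in $t_1,t_2,\ldots$. The complete symmetric functions $h_d$ and the power sums $p_\ell$ satisfy
\begin{equation}\label{eq.gen}
\prod_{i\geq 1}\frac{1}{1-ut_i}=\sum_{d\geq 0}h_du^d=\exp\Bigl(\sum_{\ell\geq 1}\frac{p_\ell u^\ell}{\ell}\Bigr).
\end{equation}
We put $h_\tau=\prod_i h_{\tau_i}$. For a permutation $\rho$ we put $p_\rho=\prod_c p_{|c|}$, the product being over the cycles of $\rho$. Since $s!/\prod_\ell \ell^{a_\ell}a_\ell!$ elements of $\Sigma_s$ have $a_\ell$ cycles of length $\ell$ for every $\ell$, the coefficient of $u^s$ in \eqref{eq.gen} gives the standard identity \cite[\S I.2]{Macdonald}
\begin{equation}\label{eq.hs}
h_s=\frac{1}{s!}\sum_{\rho\in\Sigma_s}p_\rho .
\end{equation}

\subsection{Plethysm}\label{ss.plethysm}
Let $F$ be a symmetric power series with integer coefficients. Plethysm $f\mapsto f\circ F$ is the $\mathbb{Q}$-algebra homomorphism on $\Lambda\otimes\mathbb{Q}=\mathbb{Q}[p_1,p_2,\ldots]$ given by
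\[ p_\ell\circ F=F(t_1^\ell,t_2^\ell,\ldots). \]
If $F$ has constant term zero, then by definition
\[ \Exp(F)=\sum_{s\geq 0}h_s\circ F. \]
If all terms of $F$ have degree at least $r$ and $f$ is homogeneous of degree $s$, then all terms of $f\circ F$ have degree at least $rs$.

\section{\texorpdfstring{$\Lambda$}{Lambda}-distributions of generalized permutation groups}\label{s.main}

\subsection{Generalized permutation matrices}\label{ss.setup}
Fix $n,r\geq 1$, and let $\mu_r\subset\C$ be the group of $r$th roots of unity. For $H\leq\Sigma_n$, the group $\mu_r^n\rtimes H$ consists of the matrices $g$ that act on the standard basis $v_1,\ldots,v_n$ of $\C^n$ by
\[ gv_j=z_jv_{\pi(j)},\qquad \pi\in H,\quad z_1,\ldots,z_n\in\mu_r. \]
When $g$ is uniform, $\pi,z_1,\ldots,z_n$ are independent and uniform. The map $\varepsilon(g)=z_1\cdots z_n$ is a homomorphism onto $\mu_r$. The Weyl group of type $B_n$ or $C_n$ is $\mu_2^n\rtimes\Sigma_n$, and $W(D_n)$ is the kernel of $\varepsilon$ on that group.

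\subsection{The main result}\label{ss.main}

\begin{maintheorem}[{cf.\ \cite[Theorem~B]{Source}}]\label{thm.main}
Let $n,r\geq 1$.
\begin{enumerate}
\item If $H\leq\Sigma_n$ is $k$-transitive and $G=\mu_r^n\rtimes H$, then, modulo terms of degree at least $r(k+1)$,
\[ M_G\equiv\Exp(h_r+h_{2r}+h_{3r}+\ldots). \]
\item Modulo terms of degree at least $n+2$,
\[ M_{W(D_n)}\equiv\Exp(h_2+h_4+h_6+\ldots)+h_n. \]
\end{enumerate}
\end{maintheorem}

\begin{remark}
In \cite{Source} the two congruences are stated modulo terms of degree greater than $k$ and greater than $n$, respectively. Those statements follow, since $r(k+1)>k$ and $n+2>n$. The larger ranges are simply what the proof gives; they could also be extracted from the original argument.
\end{remark}

\begin{example}
As $n\to\infty$, the series $M_G$ tends coefficientwise to $\Exp(h_2+h_4+\ldots)$ for the Weyl groups of types $B_n$, $C_n$ and $D_n$. For the symmetric groups, and for the alternating groups (which are $(n-2)$-transitive), it tends to $\Exp(h_1+h_2+\ldots)$.
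\end{example}

\subsection{Tools}\label{ss.tools}
For any matrix $g$, put
\[ \Phi(g)=\prod_{i\geq 1}\frac{1}{\det(1-t_ig)}. \]
Evaluating \eqref{eq.gen} at the eigenvalues of $g$ gives $\det(1-ug)^{-1}=\sum_d h_d(g)u^d$. The coefficient of $t_1^{d_1}t_2^{d_2}\cdots$ in $\Phi(g)$ is therefore $h_{d_1}(g)h_{d_2}(g)\cdots$, and the definition \eqref{eq.def} reads
\[ M_G=\E[\Phi(g)]. \]
(This is also recorded in \cite[Lemma~3.3.2]{Source}, where it is applied to dihedral and Pauli groups.) For $a\in\mathbb{Z}$, let $F_a$ be the sum of the $h_d$ with $d\geq 0$ and $d\equiv a \pmod r$.

\begin{lemma}\label{lem.cycles}
Let $H\leq\Sigma_n$ be any subgroup and let $g\in\mu_r^n\rtimes H$ be uniform, with underlying permutation $\pi$. For every $a\in\mathbb{Z}$,
\[ \E[\varepsilon(g)^{-a}\,\Phi(g)]=\E[p_\pi\circ F_a]. \]
\end{lemma}

\begin{proof}
For a cycle $c$ of $\pi$, put $z_c=\prod_{j\in c}z_j$. If $j\in c$, then $v_j,gv_j,\ldots,g^{|c|-1}v_j$ is a basis of the span of the coordinates in $c$, and $g^{|c|}v_j=z_cv_j$. Hence $\det(1-ug)=\prod_c(1-z_cu^{|c|})$. By \eqref{eq.gen},
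\[
\varepsilon(g)^{-a}\,\Phi(g)
=\prod_c z_c^{-a}\prod_{i\geq 1}\frac{1}{1-z_ct_i^{|c|}}
=\prod_c\sum_{d\geq 0}z_c^{\,d-a}\,(p_{|c|}\circ h_d).
\]
Given $\pi$, the $z_c$ are independent and uniform in $\mu_r$. Averaging over them keeps exactly the terms with $d\equiv a\pmod r$ in each factor, and leaves $\prod_c (p_{|c|}\circ F_a)=p_\pi\circ F_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{ss.proof}

\subsubsection{Generalized permutation groups}
\begin{proof}[Proof of Theorem~\ref{thm.main}-(1)]
Put $F=h_r+h_{2r}+\ldots$, so that $F_0=1+F$. Apply Lemma~\ref{lem.cycles} with $a=0$ and multiply out. Choosing some of the cycles of $\pi$ is the same as choosing a $\pi$-invariant set $S$, so
\[
M_G=\E\Bigl[\prod_c\bigl(1+p_{|c|}\circ F\bigr)\Bigr]
=\sum_{S\subseteq\{1,\ldots,n\}}\ \sum_{\rho\in\Sigma_S}\mathbb{P}(\pi|_S=\rho)\,(p_\rho\circ F).
\]
By \eqref{eq.prob} and \eqref{eq.hs}, the sets of size $s\leq k$ together contribute
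\[
\binom{n}{s}\frac{(n-s)!}{n!}\sum_{\rho\in\Sigma_s}p_\rho\circ F=h_s\circ F .
\]
The sets of size greater than $k$ contribute only in degrees at least $r(k+1)$, and so do the $h_s\circ F$ with $s>k$. Thus $M_G\equiv\sum_{s\geq 0}h_s\circ F=\Exp(F)$.
\end{proof}

\subsubsection{Type $D_n$}
\begin{proof}[Proof of Theorem~\ref{thm.main}-(2)]
Let $g$ be uniform in $B=\mu_2^n\rtimes\Sigma_n$. The subgroup $W(D_n)$ has index $2$ and indicator function $(1+\varepsilon)/2$. By Lemma~\ref{lem.cycles} with $a=1$ and \eqref{eq.hs},
\[
M_{W(D_n)}=\E[(1+\varepsilon(g))\Phi(g)]=M_B+h_n\circ(h_1+h_3+\ldots).
\]
By part (1), $M_B$ agrees with $\Exp(h_2+h_4+\ldots)$ below degree $2n+2$. Each $p_\ell\circ(h_1+h_3+\ldots)$ is $p_\ell$ plus terms of degree at least $\ell+2$, so the second summand is $h_n$ plus terms of degree at least $n+2$.
\end{proof}

\begin{remark}
The range in part (1) cannot be enlarged in general. For $H=\Sigma_n$ and $k=n$, the proof gives the equality $M_G=\sum_{s\leq n}h_s\circ F$. The missing part of $\Exp(F)$ contains the monomial $t_1^{r(n+1)}$ with coefficient $1$.
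\end{remark}

\section{Exact computations}\label{s.exact}

\subsection{The groups \texorpdfstring{$G(r,q,n)$}{G(r,q,n)}}
For $q\mid r$, the reflection group $G(r,q,n)$ is the kernel of $\varepsilon^{r/q}$ on $\mu_r^n\rtimes\Sigma_n$.

\begin{corollary}\label{cor.exact}
For $n,r\geq 1$ and $q\mid r$,
\[ M_{G(r,q,n)}=\sum_{j=0}^{q-1}h_n\circ F_{jr/q}. \]
\end{corollary}

\begin{proof}
The subgroup has index $q$ and indicator function $\frac1q\sum_{j=0}^{q-1}\varepsilon^{-jr/q}$. Apply Lemma~\ref{lem.cycles} and \eqref{eq.hs} to each term.
\end{proof}

\subsection{Examples}
The following examples recover the three parts of \cite[Theorem~A]{Source}.

\begin{example}[Cyclic groups]
For $\mu_r=G(r,1,1)$, the corollary gives $M_{\mu_r}=F_0$. This is the sum of the $m_\tau$ whose degree $|\tau|$ is divisible by $r$.
\end{example}

\begin{example}[Dihedral groups]
In a basis of $\C^2$ that diagonalizes the rotations, the dihedral group of order $2r$ becomes $G(r,r,2)$. We have $h_2=(p_1^2+p_2)/2$ and $\sum_{a=0}^{r-1} p_2\circ F_a=\prod_i(1-t_i^2)^{-1}=\Exp(p_2)$. Therefore
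\[ M_{G(r,r,2)}=\frac12\sum_{a=0}^{r-1}F_a^2+\frac12\Exp(p_2). \]
The coefficient of $m_\tau$ in $\sum_aF_a^2$ counts the factorizations of $t_1^{\tau_1}t_2^{\tau_2}\cdots$ into two monomials whose degrees are congruent modulo $r$. Equivalently, it counts the tuples $(b_i)$ with $0\leq b_i\leq\tau_i$ and $r\mid(|\tau|-2\sum b_i)$, as in \cite[Theorem~A-(2)]{Source}.

As $r\to\infty$, the series tends to $\frac12\sum_{d\geq 0}h_d^2+\frac12\Exp(p_2)$. The terms $h_d^2$ with $d\geq 1$ should be added to the limit displayed in \cite[Example~3.2.2]{Source}.
\end{example}

\begin{example}[Pauli groups]
Here we only repeat the short argument of \cite{Source}. For $n\geq 1$, the Pauli group $P_n\leq\GL_{2^n}(\C)$ consists of the matrices $\zeta T$, where $\zeta\in\mu_4$ and $T$ is one of the $4^n$ tensor products of $n$ Pauli matrices (the identity included). Each $T\neq 1$ is an involution of trace zero, so $\det(1-uT)=(1-u^2)^{2^{n-1}}$. Averaging $\Phi(\zeta T)$ over $\zeta$ keeps the degrees divisible by $4$. Hence $M_{P_n}$ consists of the terms of degree divisible by $4$ in
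\[
\frac{1}{4^n}\prod_{i\geq 1}(1-t_i)^{-2^n}+\Bigl(1-\frac{1}{4^n}\Bigr)\prod_{i\geq 1}(1-t_i^2)^{-2^{n-1}} .
\]
The two products are $\Exp(2^np_1)$ and $\Exp(2^{n-1}p_2)$.
\end{example}

\end{document}
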